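\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{conditionS}{Condition (S)}
\numberwithin{equation}{section}

\begin{document}
\title{Non-occurrence of gap for one-dimensional functionals\\ by a single change of time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(y)=\int_t^T\Lambda(s,y,y')\Psi(s,y)\,ds$ on $W^{1,p}([t,T];\R^n)$, where $\Lambda,\Psi\ge0$ are only Borel in the state and velocity variables. A theorem of Mariconda, which extends one of Alberti and Serra Cassano, gives conditions under which a function $y$ is the limit, in norm and in energy, of Lipschitz functions that agree with $y$ at one or both end points. We give a short, self-contained proof of the full theorem. The approximating functions are reparametrizations of $y$ itself, and both convergences follow by dominated convergence from one change of variables formula. Neither a Lusin type approximation nor convexity is used.
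\end{abstract}

\section{Introduction}
\subsubsection*{The state of the art}
Let $I=[t,T]$ and
\[F(y)=\int_I L(s,y(s),y'(s))\,ds,\qquad y\in W^{1,p}(I;\R^n),\]
with $L\ge0$. Although Lipschitz functions are dense in $W^{1,p}$, restricting $F$ to them can raise its infimum for given boundary data. This was discovered by Lavrentiev \cite{Lav}, and Mani\`a \cite{Mania} gave an example with a polynomial $L$. Two methods for excluding the phenomenon are relevant to this note.

The first is due to Alberti and Serra Cassano \cite[Theorem 2.4]{ASC}, who treat autonomous Borel Lagrangians that are bounded, locally in the state, for speeds at most some $\nu_0>0$. It has two stages. A Lusin type theorem replaces $y$ by a Lipschitz function that equals $y$ outside a small open set and is affine on each component of that set. The affine pieces are then slowed down to speed at most $\nu_0$. Mariconda \cite[Theorem 3.1]{M} extended the method to Lagrangians $\Lambda(s,y,u)\Psi(s,y)$. Under a further hypothesis, conjectured by Alberti, he also preserved the second end point, by doubling the speed on another small set. For a weaker boundedness condition in the scalar autonomous case with one end point, see \cite{CM1}.

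The second method only reparametrizes $y$, but relies on convexity, or radial convexity, in the velocity. It was used by Cellina, Ferriero and Marchini \cite{CFM} and developed by Mariconda in \cite{MTrans,MState}. Its most elementary form is that of Cerf and Mariconda \cite[\S5]{CM2}: where $|y'|\ge h$ the speed is lowered to $h$, and a tangent line inequality bounds the cost. Their proof covers scalar, autonomous, $C^1$ Lagrangians that are convex in the velocity, and does not address convergence in norm. For the nonconvex case with two end points they refer to \cite{M}. We know of no proof of the full theorem of \cite{M} other than the original one.

\subsubsection*{The main results}
We prove both claims of \cite[Theorem 3.1]{M}, restated as Theorem~\ref{thm:main}, using only basic Lebesgue integration. The proof gives slightly more at no cost. The bounds on $\Lambda$ and $\Psi$ are needed only over $y(I)$, rather than over a neighbourhood of it, and the approximating functions take values in $y(I)$, so they respect state constraints. Moreover, the additional hypothesis for two end points can be dropped when $\Lambda$ is real valued (Remark~\ref{rem:U}).

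\subsubsection*{A word on the proof}
On the set where $|y'|>h$ we travel along $y$ itself at the \emph{fixed} speed $\nu_0$. The length of this part of the curve tends to $0$, hence so do the time spent on it and its cost. If the final point is prescribed, the delay is recovered at double speed on a small set.

The ingredients are not ours. The speed $\nu_0$ comes from \cite{ASC}, the choice of the set where the speed is doubled from \cite{M}, and the change of time is that of \cite[\S5.1]{CM2} with $|y'|/\nu_0$ in place of $|y'|/h$. Our contribution is the observation that this combination removes the hardest step of each method: the Lusin type approximation from the first, and the convexity estimate from the second. Example~\ref{ex:speed} shows that the choice of the speed is decisive.

The passage to the limit is shorter too. At almost every point the velocity is eventually left unchanged, so a single application of dominated convergence gives $F(y_h)\to F(y)$, for both problems at once. The same argument, applied to the integrand $|u-g(s)|^p$ with $g$ continuous, gives convergence in $W^{1,p}$ by density, as in the classical proof that translations are continuous in $L^p$.

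\section{Notation and basic assumptions}
\subsection{Basic assumptions}
Throughout, $I=[t,T]$ with $t<T$, $n\ge1$ and $1\le p<+\infty$. The functions
\[\Lambda:I\times\R^n\times\R^n\to[0,+\infty],\qquad \Psi:I\times\R^n\to[0,+\infty]\]
are Borel, and $F$ is the functional with Lagrangian $L(s,z,u)=\Lambda(s,z,u)\Psi(s,z)$. The value given to $0\cdot\infty$ plays no role. In \cite{M} the set $\{\Lambda<+\infty\}$ is also required to be a product $I\times D$; we do not need this.

\subsection{Notation}
We write $B_r=\{u\in\R^n:|u|\le r\}$, $|A|$ for the Lebesgue measure of $A\subset I$, and $\|\cdot\|_q$ for the norm of $L^q(I;\R^n)$. Sobolev functions are identified with their absolutely continuous representatives.

\subsection{Two variational problems; gap and phenomenon}
Given $X,Y\in\R^n$, problem $(\mathcal P_X)$ is to minimize $F$ among the $y\in W^{1,p}(I;\R^n)$ with $y(t)=X$. Problem $(\mathcal P_{X,Y})$ has the further constraint $y(T)=Y$.

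\begin{definition}\label{def:gap}
Fix one of the two problems, and let $y$ be admissible with $F(y)<+\infty$. There is \emph{no Lavrentiev gap at $y$} if some sequence $(y_h)_h$ of admissible Lipschitz functions satisfies
\[y_h\to y\ \text{ in }W^{1,p}(I;\R^n),\qquad F(y_h)\to F(y).\]
There is \emph{no Lavrentiev phenomenon} if the infimum of the problem is unchanged when only Lipschitz functions compete.
\end{definition}
The definition in \cite{M} asks only for $\limsup_hF(y_h)=F(y)$.

\subsection{Condition (S)}
The dependence of $\Lambda$ on time is controlled as in \cite{M}.
\begin{conditionS}
To each $K\ge0$ correspond $\kappa,\beta\ge0$, $\varepsilon_*>0$ and $\gamma\in L^1(I)$ with the following property. For almost every $s\in I$, the inequality
\[|\Lambda(s_2,z,u)-\Lambda(s_1,z,u)|\le\big(\kappa\Lambda(s,z,u)+\beta|u|^p+\gamma(s)\big)|s_2-s_1|\]
holds for all $s_1,s_2\in I\cap[s-\varepsilon_*,s+\varepsilon_*]$ and all $(z,u)\in B_K\times\R^n$ with $\Lambda(s,z,u)<+\infty$.
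\end{conditionS}
Replacing $\gamma$ by $|\gamma|$, we may take $\gamma\ge0$.

\section{Non-occurrence of the gap and of the phenomenon for $(\mathcal P_X)$ and $(\mathcal P_{X,Y})$}
\subsection{Non-occurrence of the gap}

\begin{theorem}[\textbf{No gap at $y$}; Mariconda {\cite[Theorem 3.1]{M}}]\label{thm:main}
Let Condition (S) hold, and let $y\in W^{1,p}(I;\R^n)$ satisfy $\Lambda(\cdot,y,y')\in L^1(I)$. Put $X=y(t)$, $Y=y(T)$, and suppose that
\begin{itemize}
\item[$({\rm B}_{y,\Psi})$] $\Psi$ is bounded on $I\times y(I)$;
\item[$({\rm C}_{y,\Psi})$] for each $z\in y(I)$, the function $\Psi(\cdot,z)$ is continuous;
\item[$({\rm B}_{y,\Lambda})$] $\Lambda$ is bounded on $I\times y(I)\times B_{\nu_0}$ for some $\nu_0>0$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item Problem $(\mathcal P_X)$ has no Lavrentiev gap at $y$.
\item Problem $(\mathcal P_{X,Y})$ has no Lavrentiev gap at $y$, provided that
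\begin{itemize}
\item[$({\rm U}_{y,\Lambda})$] for some nonempty, relatively open $U_y\subset y(I)$, the function $\Lambda$ is bounded on each of the sets $I\times U_y\times B_r$, $r>0$.
\end{itemize}
\end{enumerate}
In both cases the approximating functions can be chosen with values in $y(I)$.
\end{theorem}

\begin{remark}
In \cite{M}, $({\rm B}_{y,\Psi})$ and $({\rm B}_{y,\Lambda})$ are assumed with a neighbourhood of $y(I)$ in place of $y(I)$, so that statement is contained in this one. That $U_y$ is nonempty is implicit there, and is used in its proof. The finiteness of $F(y)$ follows from the hypotheses.
\end{remark}

\subsection{An example}
The following variant of \cite[Example 2]{CM2} illustrates the construction. It also shows that, without convexity, lowering the speed only to the threshold $h$ can fail.

\begin{example}\label{ex:speed}
Let $I=[0,1]$, $n=p=1$, $\Psi\equiv1$, $\Lambda(z,u)=(2zu-1)^2u^4$ and $y(s)=\sqrt s$, so that $F(y)=0$. Let $h\ge1$. The speed of $y$ exceeds $h$ until $y$ reaches $1/(2h)$. Covering this arc at speed $h$ costs
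\[\int_0^{1/(2h^2)}(2h^2s-1)^2h^4\,ds=\frac{h^2}{6}\to+\infty.\]
Covering it at speed $\nu_0=1$ causes a delay $\delta_h=\frac1{2h}-\frac1{4h^2}$ and gives
\[y_h(s)=\begin{cases}s&\text{if }s\le 1/(2h),\\ \sqrt{s-\delta_h}&\text{otherwise},\end{cases}
\qquad F(y_h)=\int_0^{1/(2h)}(2s-1)^2\,ds\to0.\]
\end{example}

\subsection{Non-occurrence of the phenomenon}
As in \cite[Corollary 3.6]{M}, the theorem yields a statement about infima.

\begin{corollary}\label{cor:phen}
Let Condition (S) hold and let $\Psi(\cdot,z)$ be continuous for every $z$. Suppose that, for each $K>0$, $\Psi$ lies between two positive constants on $I\times B_K$, and $\Lambda$ is bounded on $I\times B_K\times B_{\nu_0}$ for some $\nu_0=\nu_0(K)>0$. Then there is no Lavrentiev phenomenon for $(\mathcal P_X)$. If $\Lambda$ is bounded on bounded sets, there is none for $(\mathcal P_{X,Y})$ either.
\end{corollary}
\begin{proof}
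If $y$ is admissible and $F(y)<+\infty$, the lower bound on $\Psi$ gives $\Lambda(\cdot,y,y')\in L^1(I)$. By Theorem~\ref{thm:main}, $F(y)$ is a limit of values of $F$ at admissible Lipschitz functions.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We prove the two claims together. Fix an everywhere finite Borel representative of $y'$. The index $h$ runs over sufficiently large integers; in particular $h\ge\nu_0$.

\medskip\noindent
\emph{i) The change of time.} Set
\[A_h:=\{\tau\in I:|y'(\tau)|>h\},\qquad \delta_h:=\int_{A_h}\Big(\frac{|y'|}{\nu_0}-1\Big)\,d\tau .\]
The sets $A_h$ decrease to $\emptyset$ and $y'$ is integrable, so $\delta_h\downarrow0$.

For Claim 1 let $\Sigma_h:=\emptyset$. For Claim 2, the set $y^{-1}(U_y)$ is nonempty and open in $I$, so we can fix $\ell>0$ such that
\[E:=y^{-1}(U_y)\cap\{|y'|\le\ell\}\]
has positive measure. For $h\ge\ell$ with $2\delta_h\le|E|$, let $c_h$ be the first point of $I$ at which the continuous function $c\mapsto|E\cap[t,c]|$ equals $2\delta_h$, and let $\Sigma_h:=E\cap[t,c_h]$. In both cases $\Sigma_h\cap A_h=\emptyset$ and the sets $\Sigma_h$ decrease to a null set. Define
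\[w_h:=\begin{cases}|y'|/\nu_0&\text{on }A_h,\\ 1/2&\text{on }\Sigma_h,\\ 1&\text{elsewhere in }I,\end{cases}
\qquad\quad \varphi_h(\tau):=t+\int_t^\tau w_h(\sigma)\,d\sigma .\]
Then $\frac12\le w_h\le w:=1+|y'|/\nu_0\in L^1(I)$, and
\begin{equation}\label{eq:one}
\text{for a.e. }\tau\in I,\quad w_h(\tau)=1\ \text{ for all large }h.
\end{equation}
Moreover
\[\varphi_h(\tau)-\tau=\int_{A_h\cap[t,\tau]}(w_h-1)\,d\sigma-\tfrac12\,|\Sigma_h\cap[t,\tau]|\]
is a difference of two numbers in $[0,\delta_h]$. Hence $|\varphi_h(\tau)-\tau|\le\delta_h$ on $I$, and $\varphi_h(T)$ equals $T+\delta_h$ in Claim 1 and $T$ in Claim 2.

\medskip\noindent
\emph{ii) The approximating functions.} The function $\varphi_h$ is continuous and strictly increasing, and its image contains $I$. Let $\psi_h:I\to I$ be the restriction of its inverse, and put
\[y_h:=y\circ\psi_h,\qquad T_h:=\psi_h(T)\in[T-\delta_h,T].\]
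Then $y_h(I)\subset y(I)$ and $y_h(t)=X$; in Claim 2 also $y_h(T)=Y$.

The map $\varphi_h$ carries the measure $w_h\,d\tau$ to Lebesgue measure on $\varphi_h(I)$, as one sees on intervals. Thus, for $s\in I$ and every Borel function $f$ on $I$ that is bounded or nonnegative,
\begin{equation}\label{eq:subst}
\int_t^sf(\sigma)\,d\sigma=\int_t^{\psi_h(s)}f(\varphi_h(\tau))\,w_h(\tau)\,d\tau .
\end{equation}
Take $f=(y'/w_h)\circ\psi_h$, whose norm is at most $2h$. The right-hand side becomes $\int_t^{\psi_h(s)}y'\,d\tau=y_h(s)-X$. So $y_h$ is Lipschitz, with $y_h'=(y'/w_h)\circ\psi_h$ a.e. Using \eqref{eq:subst} again we obtain, for every Borel $G:I\times\R^n\times\R^n\to[0,+\infty]$,
\begin{equation}\label{eq:key}
\int_IG(s,y_h,y_h')\,ds=\int_IG_h\,d\tau,\qquad
G_h:=\begin{cases}G\big(\varphi_h,y,y'/w_h\big)\,w_h&\text{on }[t,T_h],\\ 0&\text{on }(T_h,T].\end{cases}
\end{equation}
Suppose that
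\begin{equation}\label{eq:cont}
\text{for a.e. }\tau\in I,\quad G(\cdot,y(\tau),y'(\tau))\ \text{ is continuous at }\tau .
\end{equation}
Since $\varphi_h(\tau)\to\tau$ and $T_h\to T$, it then follows from \eqref{eq:one} that $G_h\to G(\cdot,y,y')$ a.e. If moreover the $G_h$ have a common integrable majorant, dominated convergence gives
\begin{equation}\label{eq:lim}
\int_IG(s,y_h,y_h')\,ds\to\int_IG(s,y,y')\,ds .
\end{equation}
We apply this twice.

\medskip\noindent
\emph{iii) Convergence in energy.} Take $G=L$. Use Condition (S) with $K=\|y\|_\infty$, and set $k:=\kappa\Lambda(\cdot,y,y')+\beta|y'|^p+\gamma\in L^1(I)$. For a.e. $\tau$, the value $\Lambda(\tau,y(\tau),y'(\tau))$ is finite and
\begin{equation}\label{eq:S}
|\Lambda(\sigma,y(\tau),y'(\tau))-\Lambda(\tau,y(\tau),y'(\tau))|\le k(\tau)\,|\sigma-\tau|
\end{equation}
for all $\sigma\in I$ with $|\sigma-\tau|\le\varepsilon_*$. Together with $({\rm C}_{y,\Psi})$, this gives \eqref{eq:cont}.

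Let $M$ be a bound for $\Psi$ on $I\times y(I)$, for $\Lambda$ on $I\times y(I)\times B_{\nu_0}$ and, in Claim 2, for $\Lambda$ on $I\times U_y\times B_{2\ell}$. On $A_h$ we have $|y'/w_h|=\nu_0$. On $\Sigma_h$ we have $y\in U_y$ and $|y'/w_h|\le2\ell$. So $G_h\le M^2w$ on $A_h\cup\Sigma_h$. On the rest of $[t,T_h]$ we have $w_h=1$, and \eqref{eq:S} applies with $\sigma=\varphi_h(\tau)$ once $\delta_h\le\varepsilon_*$. Therefore, a.e. in $I$,
\[0\le G_h\le M^2w+M\big(\Lambda(\cdot,y,y')+\varepsilon_*k\big)\in L^1(I),\]
and \eqref{eq:lim} reads $F(y_h)\to F(y)$.

\medskip\noindent
\emph{iv) Convergence in norm.} Take $G(s,z,u)=|u-g(s)|^p$ with $g:I\to\R^n$ continuous, so that \eqref{eq:cont} holds. Since $\frac12\le w_h\le w$,
\[0\le G_h\le2^p\big(|y'|^pw_h^{1-p}+\|g\|_\infty^p\,w_h\big)\le4^p|y'|^p+2^p\|g\|_\infty^p\,w\in L^1(I).\]
By \eqref{eq:lim}, $\|y_h'-g\|_p\to\|y'-g\|_p$, and so
\[\limsup_h\|y_h'-y'\|_p\le2\|y'-g\|_p .\]
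Continuous functions are dense in $L^p$, hence $y_h'\to y'$ in $L^p$. As $y_h(t)=y(t)$, we conclude that $y_h\to y$ in $W^{1,p}(I;\R^n)$.
\end{proof}

\begin{remark}\label{rem:U}
In Claim 2, Hypothesis $({\rm U}_{y,\Lambda})$ can be replaced by the weaker condition
\[\Lambda(\tau,y(\tau),2y'(\tau))<+\infty\quad\text{for $\tau$ in a set of positive measure}.\]
Indeed, for $\ell$ large there is then a Borel set $E$ of positive measure, disjoint from the exceptional set of Condition (S), on which $|y'|$, $\Lambda(\cdot,y,2y')$ and $\gamma$ are at most $\ell$. Use this $E$ in Step~\emph{i)}. The only other use of $({\rm U}_{y,\Lambda})$ was to bound $\Lambda(\varphi_h,y,2y')$ on $\Sigma_h$ in Step~\emph{iii)}. Once $\delta_h\le\varepsilon_*$, Condition (S) supplies such a bound:
\[\Lambda(\varphi_h,y,2y')\le\ell+\varepsilon_*\big(\kappa\ell+\beta(2\ell)^p+\ell\big)\quad\text{on }\Sigma_h .\]
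In particular, if $\Lambda$ is real valued, Claim 2 holds under the hypotheses of Claim 1. Likewise, in the last assertion of Corollary~\ref{cor:phen} it suffices that $\Lambda$ be real valued.
\end{remark}

\end{document}
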